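\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathrm{E}}
\newcommand{\PP}{\mathrm{P}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\var}{\operatorname{var}}

\begin{document}
\begin{center}
{\bf\LARGE The Curvature in a Functional Single Index Model:\\[3pt]
A Counterexample and a Short Proof of a Corrected Rate}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Whether a species gains or loses from a fluctuating environment depends on the curvature of its response. For the model $Y=g(\int X\beta^0)+\epsilon$, Ye and Hooker (2018) state that a local quadratic estimate of $g''$ with bandwidth $h$ has mean squared error $O(h^4+1/(nh^4))$. That theorem is false, so no proof of it at full strength exists: we show that under its assumptions no estimator attains the rate, even when $\beta^0$ is known. We then prove a corrected bound, with leading terms $h^2$ and $1/(nh^5)$, for the same nested procedure with its output truncated. Neither power of $h$ can be improved. The corrected theorem uses three further assumptions, which we verify for Gaussian covariates. Its proof rests on bin counts and two elementary tail inequalities, and needs no convergence rate for $\hat\beta$.
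\end{abstract}

\section{Introduction}
\subsection{Ecological Motivation}
By Jensen's inequality, variation in the environment raises mean growth when the response is convex and lowers it when the response is concave. When the environment is a climate history $X(t)$, this leads to estimating $g''$ in the functional single index model
\[
Y=g\left(\int_0^1X(t)\beta^0(t)\,\mathrm{d}t\right)+\epsilon .
\]
Ye and Hooker (2018), hereafter YH, fit $\beta^0$ by least squares and $g''$ by local quadratic regression. Their main result, Theorem 6, asserts that
\begin{equation}\label{claim}
\frac1n\sum_{i=1}^n\E\left[\hat g''\left(\int X_i\hat\beta\right)-g''\left(\int X_i\beta^0\right)\right]^2
=O\left(h^4+\frac1{nh^4}\right)
\end{equation}
for bandwidths $h=h_n$ with
\begin{equation}\label{band}
nh^6\to\infty,\qquad nh^8\to0 .
\end{equation}
They also require $nh^{3+3/(m-1)}/\log(1/h)\to\infty$, where $Y$ has $m$ moments. This follows from \eqref{band} when $m\ge3$.

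Theorem \ref{lower} below disproves \eqref{claim} for every such bandwidth. Theorem \ref{main} is what we can prove in its place. The idea of its proof is to treat each candidate $\beta$, right or wrong, as a univariate regression with its own link $g_\beta$. One population quantity, $Q(\beta)$, then controls both the least squares criterion and the curvature error. A single comparison of criterion values replaces the consistency, Hessian and asymptotic normality arguments of YH.

\subsection{Previous Results}
\subsubsection{Single Index Model}
The links $g_\beta$ are central to the analysis of semiparametric least squares in Ichimura (1993) and H\"ardle, Hall and Ichimura (1993). Ga\"iffas and Lecu\'e (2007) obtain optimal rates for the regression function by aggregating truncated local polynomial fits over a grid of indices, using a split sample. We also use truncation and a grid, although our grid appears only in the proof and the sample is not split.

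With the index known, Stone (1982) showed that $n^{-2/7}$ is the optimal squared error rate for the second derivative of a function of smoothness three. Our lower bound adapts this classical fact to the loss in \eqref{claim}. It combines Assouad's random signs with the method for obtaining one fixed bad function in Antos and Lugosi (1998) and Gy\"orfi et al.\ (2002, Chapter 3). Seifert and Gasser (1996) pointed out that local polynomials with random design can have infinite variance. Bounding their bias by polynomial reproduction is standard (Tsybakov, 2009).

\subsubsection{Functional Single Index Model}
Chen, Hall and M\"uller (2011) obtain a polynomial rate for the regression function without first finding one for $\hat\beta$. We do likewise for the curvature. Ma (2016) studies spline estimates, and Ye, Hooker and Ellner (2019) estimate the Jensen effect directly. All our statements about YH concern the arXiv text of March 2018; we have not examined the text of the later journal version.

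\section{Estimation Procedure}
Let $\B$ be a set of unit vectors in $L^2[0,1]$ containing $\beta^0$. For $\beta\in\B$ put
\[
U_i=\int X_i\beta^0,\qquad V_i=\int X_i\beta,\qquad t_{ji}=\frac{V_i-V_j}{h},\qquad z(t)=(1,t,t^2/2)^\top,
\]
and write $U,V$ for generic copies. Define
\[
T_j=\sum_{i\ne j}K(t_{ji}),\qquad G_j=\sum_iK(t_{ji})z(t_{ji})z(t_{ji})^\top,
\]
and, with $e_3=(0,0,1)^\top$, the weights
\begin{equation}\label{weights}
(S_0)_{ji}=T_j^{-1}K(t_{ji})\mathbf 1_{\{i\ne j\}},\qquad (S_2)_{ji}=e_3^\top G_j^{-1}z(t_{ji})K(t_{ji}).
\end{equation}
A row is set to zero if the inverse does not exist. The leave-one-out Nadaraya--Watson fit and the local quadratic curvature at $V_j$ are
\[
\hat g_j(\beta)=(S_0Y)_j,\qquad \hat g_j''(\beta)=h^{-2}(S_2Y)_j .
\]
Fix a nonempty deterministic search set $\B_n\subseteq\B$, which may be all of $\B$. Let $\hat\beta\in\B_n$ be any measurable choice with
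\begin{equation}\label{ls}
J_n(\hat\beta)\le\inf_{\beta\in\B_n}J_n(\beta)+h^2,\qquad J_n(\beta)=\frac1n\sum_j[Y_j-\hat g_j(\beta)]^2 .
\end{equation}
An exact minimizer gives the procedure of YH. We make one change: $\tilde g_j''(\beta)$ denotes $\hat g_j''(\beta)$ truncated to $[-h^{-1/2},h^{-1/2}]$, and the loss is
\[
L_n(\beta)=\frac1n\sum_j[\tilde g_j''(\beta)-g''(U_j)]^2 .
\]

Some such change is necessary. Suppose that $\beta^0$ is known, $U$ is normal and $K(0)>0$. When only $U_1,U_2,U_3$ receive weight at $U_1$, the fit interpolates, and the coefficient of $Y_2$ in $\hat g_1''$ is $2/\{(U_2-U_1)(U_2-U_3)\}$. Its square is not integrable over this event, so the untruncated risk is infinite.

\section{Assumptions}
We assume \eqref{band} throughout. The first six conditions restate the setting of YH, with their numbering.
\begin{enumerate}
\item The pairs $(X_i,Y_i)$ are i.i.d., $\E\|X\|^2<\infty$, and $\epsilon$ is independent of $X$. As in Section 2 of YH, $\epsilon\sim \mathrm N(0,\sigma^2)$, and we take $\sigma>0$.
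\item $Y$ has $m\ge2$ moments. (Conditions 1 and 3 give all moments.)
\item Both $g$ and $g''$ are bounded and Lipschitz.
\item $K$ is a symmetric $C^3$ probability density on $\mathbb R$ with support $[-1,1]$.
\item In an orthonormal basis, $X=\sum c_j\phi_j$ and $\beta=\sum b_j\phi_j$, with $\E c_j=0$ and $\sum_{j>p_n}c_jb_j=O(p_n^{-\lambda})$. Here $\lambda>0$, $p_n\to\infty$ and $p_n=o(1/h)$.
\item The densities $f(\cdot\mid\beta)$ of $V$ are bounded uniformly over $\B$.
\end{enumerate}
For the upper bound we add three conditions on the population. Define
\[
g_\beta(v)=\E(Y\mid V=v),\qquad Q(\beta)=\E[g(U)-g_\beta(V)]^2 .
\]
\begin{enumerate}\setcounter{enumi}{6}
\item There is $\kappa\in(0,1]$ such that, for all $\beta\in\B$ and all $u$, we have $f(\cdot\mid\beta)\ge\kappa f(u\mid\beta)$ throughout $[u,u+\kappa]$ or throughout $[u-\kappa,u]$.
\item The functions $g_\beta$ satisfy Assumption 3 with constants uniform over $\B$.
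\item There is $C$ such that $\E[g_\beta''(V)-g''(U)]^2\le C\,Q(\beta)$ for all $\beta\in\B$.
\end{enumerate}
Assumption 7 allows both boundaries and Gaussian tails. Smoothness of $g_\beta$ is also assumed by Ichimura (1993), on whose results YH rely. Assumption 9 is an identifiability condition. It follows, for example, from $\|g_\beta''-g''\|_\infty\le C\|\beta-\beta^0\|$ and $Q(\beta)\ge c\|\beta-\beta^0\|^2$. Proposition \ref{gauss} verifies all three for Gaussian processes.

Assumption 9 cannot be dropped. Take $X=\xi\phi_1$ with $\xi$ standard normal, and $\B=\{\phi_1,(\phi_1+\phi_2)/\sqrt2\}$. The first coefficient function with link $\sin u$, and the second with link $\sin(\sqrt2u)$, both satisfy Assumptions 1--8 and give $Y=\sin\xi+\epsilon$. Their curvatures $g''(U)$ are $-\sin\xi$ and $-2\sin\xi$, so no estimator is consistent for both.

\section{Convergence Rates}
The letters $c,C$ denote positive constants that may change between occurrences. They do not depend on $n$ or on the candidate $\beta$.

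\subsection{Lower Bound}
\begin{theorem}\label{lower}
Fix $\beta^0$ and a law of $X$ for which the density of $U$ lies between two positive constants on $[0,1]$. Let $\hat\theta_{n1},\dots,\hat\theta_{nn}$ be any estimators, which may use $\beta^0$. Under Assumption 1 there is a link $g$, satisfying Assumption 3 and not depending on $n$, such that for infinitely many $n$
\[
\PP\left\{\frac1n\sum_i[\hat\theta_{ni}-g''(U_i)]^2\ge\frac{c\,n^{-2/7}}{(\log n)^2}\right\}\ge c .
\]
\end{theorem}

\begin{proof}
For $k\ge1$, the interval $D_k=(\frac1{k+1},\frac1k]$ has length $\Delta_k=1/\{k(k+1)\}$. Cut it into $2^k$ cells of length $\delta_k=2^{-k}\Delta_k$. Fix a nonzero smooth $\psi$ with compact support in $(0,1)$. For a cell $I=(x,x+\delta]$ put $\psi_I(u)=\delta^3\psi((u-x)/\delta)$, and let
\[
g_\omega=\sum_I\omega_I\psi_I ,
\]
where the sum is over the cells of all levels and the $\omega_I$ are independent uniform signs. The supports are disjoint. Hence the partial sums converge uniformly together with two derivatives, and their derivatives up to order three are uniformly bounded. So every $g_\omega$ satisfies Assumption 3.

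Fix $k$, write $\delta=\delta_k$ and $\Delta=\Delta_k$, and take the integer $n=\delta^{-7}$. Let $\bar\theta_i$ be $\hat\theta_{ni}$ truncated at $\pm\delta\|\psi''\|_\infty$. This does not increase the error when $U_i\in D_k$. Put
\[
Z_k=\frac1{n\delta^2\Delta}\sum_{i:\,U_i\in D_k}[\bar\theta_i-g_\omega''(U_i)]^2 .
\]
Since $Z_k\le C\,\#\{i:U_i\in D_k\}/(n\Delta)$ and $n\Delta\ge1$, we have $\E Z_k^2\le C$.

For a cell $I\subset D_k$, condition on the covariates and on all signs except $\omega_I$. The two possible Gaussian densities $p_\pm$ of the responses satisfy
\[
\int\min(p_+,p_-)=2\Phi(-\sqrt{B_I}/\sigma),\qquad B_I=\sum_i\psi_I(U_i)^2,
\]
where $\Phi$ is the standard normal distribution function. As $(x-y)^2+(x+y)^2\ge2y^2$, the conditional expected sum of squared errors over $U_i\in I$ is at least
\[
2\Phi(-\sqrt{B_I}/\sigma)\sum_i\psi_I''(U_i)^2 .
\]
For each $i$ we have $\E(B_I\mid U_i)\le C(\delta^6+n\delta^7)\le C$. By Markov's inequality, the last display therefore has expectation at least $cn\E\psi_I''(U)^2\ge cn\delta^3$. Summing over the $\Delta/\delta$ cells gives $\E Z_k\ge c$.

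The Paley--Zygmund inequality, $\PP(Z\ge\E Z/2)\ge(\E Z)^2/(4\E Z^2)$, now gives $\PP(Z_k\ge c_0)\ge c_0$ for some $c_0>0$ and all $k$. By Fatou's lemma for bounded variables,
\[
\E\limsup_k\PP(Z_k\ge c_0\mid\omega)\ge c_0 .
\]
Choose $\omega$ for which this upper limit is at least $c_0$. The loss in the theorem is at least $\delta^2\Delta Z_k$, and $\delta^2\Delta\ge cn^{-2/7}(\log n)^{-2}$ because $n\ge2^{7k}$.
\end{proof}

\paragraph{A counterexample to \eqref{claim}.}
Let $X=\sum_{j\ge1}2^{1-j}\xi_j\phi_j$ with $\xi_j$ independent and uniform on $[-1,1]$. Take $\beta^0=\phi_1$ and $\B=\{\beta:\|\beta\|=1,\ b_1\ge1/2\}$. Every index has density at most $1$, and $|\sum_{j>p}c_jb_j|\le2^{1-p}$. With the link from Theorem \ref{lower} and any admissible kernel, Assumptions 1--6 hold. But \eqref{band} gives
\[
h^4+\frac1{nh^4}=o(n^{-1/3}),
\]
and $1/3>2/7$. Thus \eqref{claim} fails, even as a bound in probability and however the estimator is modified. The same argument applies to $X=\xi_1\phi_1+\xi_2\phi_2$ with independent standard normal coefficients and $\B$ the unit circle in their span. There all of Assumptions 1--9 hold, by Proposition \ref{gauss}.

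Two steps in YH account for the exponents. Their Lemma 7 computes a variance from the square of a kernel integral, where the integral of the square is needed; this gains a spurious factor $h$. Their Lemma 8 uses a fourth order Taylor remainder, while Assumption 3 supplies only a third order one.

\subsection{Main Theorem}
The bound involves the range of the index, the size of the search set and its approximation error:
\begin{itemize}
\item $\ell_n$ is the least $\ell\ge1$ with $\PP(|V|>\ell)\le h^3$ for all $\beta\in\B$;
\item $H_n$ is the logarithm of the least size of a set $\mathcal N\subseteq\B_n$ that comes within $L^2$ distance $n^{-4}$ of every point of $\B_n$;
\item $a_n=\inf_{\beta\in\B_n}Q(\beta)$, which is zero if $\beta^0\in\B_n$.
\end{itemize}

\begin{theorem}\label{main}
Under \eqref{band} and Assumptions 1, 3, 4 and 7--9,
\[
\frac1n\sum_{j=1}^n\E\left[\tilde g_j''(\hat\beta)-g''\left(\int X_j\beta^0\right)\right]^2
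=O\left(h^2+\frac{\ell_n}{nh^5}+\frac{H_n}{nh^4}+a_n\right).
\]
\end{theorem}

Here $\ell_n=O(1)$ if $\|X\|$ is bounded, and $\ell_n=O(\sqrt{\log n})$ if $X$ is Gaussian. Section \ref{search} gives search sets for which the last two terms are absorbed by the first two.

\begin{proof}
We may assume that $H_n<\infty$ and that $n$ is large. Put
\begin{equation}\label{dr}
d=\frac{\ell_n}h+H_n,\qquad r=h^2+\frac d{nh^4},\qquad
\mathcal E=\left\{\max_i|\epsilon_i|\le h^{-1/2},\ \max_i\|X_i\|\le n\right\},
\end{equation}
and write $\|y\|_n^2=n^{-1}\sum y_j^2$. Since $1/h\ge n^{1/8}$,
\[
\PP(\mathcal E^c)\le2ne^{-1/(2\sigma^2h)}+\E\|X\|^2/n\le C/n .
\]
Lemma \ref{fixed} in the Appendix shows the following for each fixed $\beta\in\B$. On $\mathcal E$, outside an event of probability at most $Ce^{-2d}$, all $\beta'\in\B$ with $\|\beta'-\beta\|\le n^{-4}$ satisfy
\begin{gather}
\tfrac14Q(\beta)-Cr\le J_n(\beta')-\|\epsilon\|_n^2\le4Q(\beta)+Cr,\label{J}\\
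L_n(\beta')\le C\{Q(\beta)+r\}.\label{L}
\end{gather}
Choose a deterministic $\beta^*\in\B_n$ with $Q(\beta^*)\le a_n+h^2$. Then \eqref{J} and \eqref{L} hold for all $\beta\in\mathcal N\cup\{\beta^*\}$ at once, except with probability at most $C/n+Ce^{H_n-2d}\le C/n$.

When they hold, take $\beta\in\mathcal N$ within $n^{-4}$ of $\hat\beta$. By \eqref{ls} and \eqref{J},
\[
\tfrac14Q(\beta)-Cr\le J_n(\hat\beta)-\|\epsilon\|_n^2\le J_n(\beta^*)-\|\epsilon\|_n^2+h^2\le4a_n+Cr .
\]
So \eqref{L} gives $L_n(\hat\beta)\le C(a_n+r)$. On the exceptional event $L_n(\hat\beta)\le C/h$, which adds at most $C/(nh)\le Cr$ to the expectation.
\end{proof}

\section{Practical Implementation}
\subsection{Gaussian Covariates}
\begin{proposition}\label{gauss}
Let $X=\sum_j\sqrt{\nu_j}\,\xi_j\phi_j$, a finite or infinite sum with independent standard normal $\xi_j$, $\nu_j>0$ and $\sum\nu_j<\infty$. Suppose that every $\beta\in\B$ has the form $\sum_jb_j\phi_j$ with $\sum b_j^2/\nu_j\le R^2$. Then Assumptions 1 and 3 imply Assumptions 6--9.
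\end{proposition}

For a finite sum, as in the simulations of YH, $\B$ can be the whole unit sphere of the span.

\begin{proof}
By Cauchy--Schwarz, $1=(\sum b_j^2)^2\le R^2\var V$, which gives Assumption 6. If $u\ge0$ and $v\in[u-1,u]$, then $v^2\le u^2+1$. This and symmetry give Assumption 7 with $\kappa=e^{-R^2/2}$.

Write $U=\alpha V+Z$, with $Z\sim\mathrm N(0,\tau^2)$ independent of $V$. Then $\alpha^2\le R^2\var U$, and
\[
g_\beta(v)=\E g(\alpha v+Z),\qquad g_\beta''(v)=\alpha^2\E g''(\alpha v+Z),
\]
which gives Assumption 8. Since $\tau^2=\sum\nu_j(b_j^0-\alpha b_j)^2$, Cauchy--Schwarz also yields
\[
|1-\alpha^2|=\Big|\sum_j(b_j^0-\alpha b_j)(b_j^0+\alpha b_j)\Big|\le(1+|\alpha|)R\tau .
\]
Hence $|g_\beta''(V)-g''(U)|\le C(\tau+|Z|)$, and its mean square is at most $C\tau^2$.

Finally we use the argument for Gebelein's (1941) inequality. Let $\rho$ be the correlation of $U$ and $V$, and let $\gamma_k$ be the coefficients of $g(U)$ in the orthonormal Hermite polynomials of the standardized $U$. Conditioning on $V$ sends the $k$th polynomial to $\rho^k$ times the same polynomial of the standardized $V$. Therefore
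\[
Q(\beta)=\sum_{k\ge1}(1-\rho^{2k})\gamma_k^2\ge(1-\rho^2)\var g(U)=\tau^2\,\frac{\var g(U)}{\var U}.
\]
This proves Assumption 9 for nonconstant $g$. For constant $g$ both sides of that assumption vanish.
\end{proof}

\subsection{Search Set and Bandwidth}\label{search}
Theorem \ref{main} reduces to
\begin{equation}\label{clean}
\E L_n(\hat\beta)=O\left(h^2+\frac{\ell_n}{nh^5}\right)
\end{equation}
in each of the following cases.
\begin{enumerate}
\item \emph{A truncated basis.} Let $\B_n=\B\cap\operatorname{span}(\phi_1,\dots,\phi_{p_n})$ with $p_n\asymp1/(h\log n)$. A volume comparison gives $H_n\le p_n\log(1+2n^4)=O(1/h)$. Suppose that $\B_n$ contains the normalized projection of $\beta^0$, and that Assumption 5 holds in mean square with $\lambda>1$. A conditional mean is the best predictor, so
\[
a_n\le\E\Big[g(U)-g\Big(\sum_{j\le p_n}c_jb_j^0\Big)\Big]^2=O(p_n^{-2\lambda})=O(h^2).
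\]
\item \emph{The full parameter set.} Let $\B_n=\B$, so that $a_n=0$. If $\B$ is finite dimensional, or if $|b_j|\le Ce^{-cj}$ on $\B$, it suffices to cover $O(\log n)$ coordinates. Then $H_n=O(\log^2n)=O(1/h)$.
\end{enumerate}
With $h=n^{-1/7}$, \eqref{clean} is $O(\ell_nn^{-2/7})$. In the Gaussian setting this matches Theorem \ref{lower} up to logarithms. Neither power of $h$ in \eqref{clean} can be improved, since a bandwidth $n^{-1/7\pm\eta}$ with small $\eta>0$ would then satisfy \eqref{band} and contradict Theorem \ref{lower}.

\section{Conclusion}
The rate \eqref{claim} is unattainable, and Assumptions 1--6 alone do not even identify the curvature. Under Assumptions 7--9 and with a suitable search set, the truncated estimator of YH has the usual univariate bias and variance terms, up to the range factor $\ell_n$. The proof needs only that least squares makes $Q$ as small as the target rate, which is much less than root-$n$ estimation of the index. We have not determined the sharp logarithmic factors.

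\appendix
\section{Two Tail Inequalities}
\textbf{Chernoff's inequality.} If $N$ is a sum of independent $[0,1]$-valued variables and $\mu=\E N$, then for $t>0$
\begin{equation}\label{chernoff}
\PP(\mu/2-t\le N\le2\mu+t)\ge1-2e^{-t}.
\end{equation}
Indeed, convexity gives $\E e^N\le e^{(e-1)\mu}$ and $\E e^{-N}\le e^{-(1-1/e)\mu}$, and Markov's inequality applies.

\medskip\noindent
\textbf{Quadratic forms} (after Hsu, Kakade and Zhang, 2012). Let $\xi$ have independent coordinates with $\E e^{s\xi_i}\le e^{vs^2/2}$ for all $s$. Let $S$ be a fixed matrix with operator norm at most $B$ and Frobenius norm $\|S\|_F$. Then, with $|\cdot|$ the Euclidean norm,
\begin{equation}\label{quad}
\PP\left(|S\xi|^2>2v\|S\|_F^2+4vB^2t\right)\le e^{-t}.
\end{equation}
To see this, let $\theta=1/(4vB^2)$, let $Z$ be an independent standard normal vector, and let $s_l$ be the singular values of $S$. Since $(1-x)^{-1/2}\le e^x$ on $[0,1/2]$,
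\[
\E e^{\theta|S\xi|^2}=\E e^{\sqrt{2\theta}Z^\top S\xi}\le\E e^{\theta v|S^\top Z|^2}
=\prod_l(1-2\theta vs_l^2)^{-1/2}\le e^{2\theta v\|S\|_F^2}.
\]
Markov's inequality gives \eqref{quad}.

\section{Lemmas for Theorem \ref{main}}
We work under the hypotheses of Theorem \ref{main}, with $\beta\in\B$ fixed and $n$ above a threshold that does not depend on $\beta$. The definitions \eqref{dr}, the arithmetic--geometric mean inequality and Chebyshev's inequality give
\begin{equation}\label{facts}
d\ge1/h,\qquad r\ge1/(nh^5),\qquad \sqrt{d/n}\le hr,\qquad \ell_n\le Ch^{-3/2}.
\end{equation}

\begin{lemma}\label{design}
There is a set $A\subseteq\{1,\dots,n\}$, determined by $V_1,\dots,V_n$, such that with probability at least $1-Ce^{-2d}$:
\begin{enumerate}
\item[(a)] at most $Cnhr$ indices lie outside $A$;
\item[(b)] $T_j\ge1$ and $G_j\succeq I$ for $j\in A$;
\item[(c)] for $S=S_0$ and $S=S_2$, and all $y\in\mathbb R^n$,
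\[
\sum_{j\in A}\sum_iS_{ji}^2\le Cd,\qquad \sum_{j\in A}\Big(\sum_i|S_{ji}y_i|\Big)^2\le C|y|^2 .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Choose $s,a>0$ with $s+6a\le1$ such that $K$ is bounded away from zero on $\{s\le|t|\le s+6a\}$. Divide the line into bins $I_k$ of length $ah$. Let $\pi_k=\PP(V\in I_k)$, and let $N_k$ count the $V_i$ in $I_k$. At most $C\ell_n/h\le Cd$ bins meet $[-\ell_n-1,\ell_n+1]$. By \eqref{chernoff}, with probability at least $1-Cde^{-3d}\ge1-Ce^{-2d}$, all of these satisfy
\[
n\pi_k/2-3d\le N_k\le2n\pi_k+3d,
\]
and at most $2nh^3+3d$ of the $|V_i|$ exceed $\ell_n$. We work on this event.

Let $A$ consist of those $j$ with $|V_j|\le\ell_n$ whose bin satisfies $\kappa n\pi_k\ge12d$. The number of other indices is at most
\[
2nh^3+3d+Cd\ell_n/h\le C(nh^3+d/h^3)=Cnhr,
\]
which is (a).

Let $j\in A$ and $V_j\in I_k$. Pick $u\in I_k$ with $f(u\mid\beta)\ge\pi_k/(ah)$. Suppose that Assumption 7 holds to the right of $u$; the other case is symmetric. The interval $V_j+h[s,s+6a]$ contains five consecutive bins. They lie to the right of $I_k$ and within $2h\le\kappa$ of $u$. Each therefore has probability at least $\kappa\pi_k$ and holds at least $\kappa n\pi_k/4$ observations.

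Form at least $\kappa n\pi_k/4$ disjoint triples, each with one observation from the first, third and fifth of these bins. Within a triple the values $t_{ji}$ lie in $[-1,1]$ and are at least $a$ apart. By the Vandermonde determinant and compactness, their three matrices $z(t_{ji})z(t_{ji})^\top$ sum to at least $cI$. Their kernel weights are bounded below, so
\[
T_j\ge cn\pi_k,\qquad G_j\succeq cn\pi_kI .
\]
This gives (b), because $n\pi_k\ge d\ge1/h\to\infty$.

By \eqref{weights} and $K^2\le\|K\|_\infty K$,
\[
\sum_i(S_0)_{ji}^2\le\|K\|_\infty T_j^{-1},\qquad \sum_i(S_2)_{ji}^2\le\|K\|_\infty e_3^\top G_j^{-1}e_3 .
\]
Both are at most $C/(n\pi_k)$, while $N_k\le3n\pi_k$. Thus, for either matrix and every bin,
\[
\sum_{j\in A:\,V_j\in I_k}\ \sum_iS_{ji}^2\le C .
\]
Summing over bins gives the first part of (c). The rows from $I_k$ involve only those $V_i$ within $h$ of $I_k$. By Cauchy--Schwarz, the second sum in (c) is therefore at most $C\sum_k\sum_{i:\,\operatorname{dist}(V_i,I_k)\le h}y_i^2$. Each $i$ occurs here a bounded number of times, which completes the proof.
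\end{proof}

\begin{lemma}\label{fixed}
On $\mathcal E$, outside an event of probability at most $Ce^{-2d}$, inequalities \eqref{J} and \eqref{L} hold for all $\beta'\in\B$ with $\|\beta'-\beta\|\le n^{-4}$.
\end{lemma}

\begin{proof}
Work on the event of Lemma \ref{design}. Write $\langle x,y\rangle_A=n^{-1}\sum_{j\in A}x_jy_j$, with seminorm $\|\cdot\|_A$. Put
\[
\mu_j=g(U_j),\qquad q_j=g_\beta(V_j),\qquad \eta_j=Y_j-q_j .
\]

\emph{Step 1: random terms.} Given $V_1,\dots,V_n$, the weights and $A$ are fixed. Each of $\epsilon$ and $\eta$ then has independent centered coordinates, which by Hoeffding's lemma satisfy the hypothesis of \eqref{quad} with $v=\sigma^2+\|g\|_\infty^2$. Given $X_1,\dots,X_n$, the variable $\langle\epsilon,\mu-S_0\mu\rangle_A$ is centered normal with variance at most $C/n$. Apply \eqref{quad} with Lemma \ref{design}(c), the normal tail bound, and \eqref{chernoff} for rescaled bounded variables. Outside an event of probability $Ce^{-2d}$ we obtain
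\begin{gather}
\|S_0\epsilon\|_A+\|S_0\eta\|_A+\|S_2\eta\|_A+|\langle\epsilon,\mu-S_0\mu\rangle_A|\le C\sqrt{d/n},\label{noise}\\
\tfrac12Q(\beta)-Cd/n\le\|\mu-q\|_n^2\le2Q(\beta)+Cd/n,\label{empQ}\\
\frac1n\sum_j[g_\beta''(V_j)-g''(U_j)]^2\le CQ(\beta)+Cd/n.\label{empC}
\end{gather}
The last line uses Assumption 9. The rest of the proof is deterministic.

On $\mathcal E$, the quantities $Y_j$, $\epsilon_j$, $\hat g_j(\beta')$ and $\tilde g_j''(\beta')$ are $O(h^{-1/2})$ for every $\beta'$. By Lemma \ref{design}(a), indices outside $A$ therefore contribute $O(r)$ to each of $J_n(\beta')$, $L_n(\beta')$, $\|\epsilon\|_n^2$ and $\|\mu-q\|_n^2$.

\emph{Step 2: the criterion at $\beta$.} Expanding the square gives
\[
J_n(\beta)-\|\epsilon\|_n^2=\|\mu-S_0Y\|_A^2+2\langle\epsilon,\mu-S_0\mu\rangle_A-2\langle\epsilon,S_0\epsilon\rangle_A+O(r).
\]
By \eqref{noise} and \eqref{facts}, both inner products are $O(h^{-1/2}\sqrt{d/n})=O(r)$. For $j\in A$, row $j$ of $S_0$ averages over indices within $h$ of $V_j$. Since $g_\beta$ is Lipschitz,
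\[
\|S_0Y-q\|_A\le Ch+\|S_0\eta\|_A\le C\sqrt r .
\]
Hence $\|\mu-S_0Y\|_A^2$ lies between $\frac12\|\mu-q\|_n^2-Cr$ and $2\|\mu-q\|_n^2+Cr$. With \eqref{empQ}, this proves \eqref{J} for $\beta'=\beta$.

\emph{Step 3: the curvature at $\beta$.} For $j\in A$, \eqref{weights} gives $\sum_i(S_2)_{ji}z(t_{ji})^\top=e_3^\top$. For $|t_{ji}|\le1$, Assumption 8 gives
\[
q_i=z(t_{ji})^\top\big(g_\beta(V_j),\,hg_\beta'(V_j),\,h^2g_\beta''(V_j)\big)^\top+O(h^3).
\]
Consequently
\[
|\hat g_j''(\beta)-g_\beta''(V_j)|\le Ch\sum_i|(S_2)_{ji}|+h^{-2}|(S_2\eta)_j| .
\]
Truncation does not increase the left side, since $h^{-1/2}\ge\|g_\beta''\|_\infty$. By \eqref{noise} and Lemma \ref{design}(c) with $y=(1,\dots,1)^\top$, the right side has squared $A$-seminorm at most $Ch^2+Cd/(nh^4)=Cr$. With \eqref{empC}, this proves \eqref{L} for $\beta'=\beta$.

\emph{Step 4: passing to $\beta'$.} For $j\in A$, each of $\hat g_j$ and $h^2\hat g_j''$ is a coordinate of $M^{-1}F$. Here $M$ is $T_j$ or $G_j$, and $F$ is the corresponding weighted sum of responses, so that $|F|\le Cnh^{-1/2}$. Let primes denote values at $\beta'$. On $\mathcal E$ we have $|t_{ji}'-t_{ji}|\le2n^{-3}/h$. The functions $t^lK(t)$, $0\le l\le4$, are Lipschitz, so
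\[
\|M'-M\|\le Cn^{-2}h^{-1},\qquad |F'-F|\le Cn^{-2}h^{-3/2}.
\]
Lemma \ref{design}(b) gives $\|M^{-1}\|\le1$, and hence $\|(M')^{-1}\|\le2$. Therefore
\[
|(M')^{-1}F'-M^{-1}F|\le2|F'-F|+2\|M'-M\|\,|F|\le\frac C{nh^{3/2}}\le Ch^3r .
\]
Thus $\hat g_j$ and $\tilde g_j''$ each change by at most $Chr$ for $j\in A$. The quantities squared in $J_n$ and $L_n$ are $O(h^{-1/2})$, and the indices outside $A$ were handled in Step 1. So $J_n$ and $L_n$ each change by $O(r)$, which proves \eqref{J} and \eqref{L} for $\beta'$.
\end{proof}

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Antos, A. and Lugosi, G. (1998). Strong minimax lower bounds for learning. \emph{Machine Learning} 30, 31--56.
\item Chen, D., Hall, P. and M\"uller, H.-G. (2011). Single and multiple index functional regression models with nonparametric link. \emph{Ann. Statist.} 39, 1720--1747.
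\item Ga\"iffas, S. and Lecu\'e, G. (2007). Optimal rates and adaptation in the single-index model using aggregation. \emph{Electron. J. Stat.} 1, 538--573.
\item Gebelein, H. (1941). Das statistische Problem der Korrelation als Variations- und Eigenwertproblem und sein Zusammenhang mit der Ausgleichsrechnung. \emph{Z. Angew. Math. Mech.} 21, 364--379.
\item Gy\"orfi, L., Kohler, M., Krzy\.zak, A. and Walk, H. (2002). \emph{A Distribution-Free Theory of Nonparametric Regression}. Springer.
\item H\"ardle, W., Hall, P. and Ichimura, H. (1993). Optimal smoothing in single-index models. \emph{Ann. Statist.} 21, 157--178.
\item Hsu, D., Kakade, S. M. and Zhang, T. (2012). A tail inequality for quadratic forms of subgaussian random vectors. \emph{Electron. Commun. Probab.} 17. arXiv:1110.2842.
\item Ichimura, H. (1993). Semiparametric least squares (SLS) and weighted SLS estimation of single-index models. \emph{J. Econometrics} 58, 71--120.
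\item Ma, S. (2016). Estimation and inference in functional single-index models. \emph{Ann. Inst. Statist. Math.} 68, 181--208.
\item Seifert, B. and Gasser, T. (1996). Finite-sample variance of local polynomials: analysis and solutions. \emph{J. Amer. Statist. Assoc.} 91, 267--275.
\item Stone, C. J. (1982). Optimal global rates of convergence for nonparametric regression. \emph{Ann. Statist.} 10, 1040--1053.
\item Tsybakov, A. B. (2009). \emph{Introduction to Nonparametric Estimation}. Springer.
\item Ye, Z. and Hooker, G. (2018). Local quadratic estimation of the curvature in a functional single index model. arXiv:1803.09321.
\item Ye, Z., Hooker, G. and Ellner, S. (2019). The Jensen effect and functional single index models: estimating the ecological implications of nonlinear reaction norms. arXiv:1901.01864.
\end{list}

\end{document}
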